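# The Exact Privacy Cost of Noise-Free Dual Variables in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—**Primal-dual methods for federated learning (FL) cancel client drift with a dual variable that each client stores between rounds. A natural way to make them private is to perturb only the uploaded messages. Round-by-round composition then suggests a privacy loss of order $\sqrt T$ after $T$ rounds, but it overlooks that the stored variable depends on the data. We determine the true loss. For every client that combines gradient and proximal steps linearly, with any memory and any number of local steps, the Gaussian differential privacy parameter is given by an explicit semidefinite program. The bound holds against any server, and it is attained against an honest-but-curious server as the local sample size grows. On non-smooth convex problems the parameter grows as $T$ for ADMM and for the FedSPD-DP algorithm of Li et al. It grows as $T^{3/2}$ for FedSplit and can grow exponentially for SCAFFOLD. We prove a tight tradeoff between drift correction and privacy that holds for all linear proximal clients. Finally, in the range of rounds where stateless methods reach the optimal private error $\nu$, optimally tuned ADMM with noise-free duals reaches only $\Theta(\nu^{2/3})$, up to logarithmic factors.

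## I. Introduction

Federated learning (FL) lets clients train a common model through a parameter server (PS) without pooling their data. Three difficulties shape its algorithms. $(i)$ Communication is expensive, so clients do substantial local work in each round. $(ii)$ The data differ across clients, so local work pulls the local models apart, an effect known as client drift. $(iii)$ Messages can reveal individual records, so they should satisfy differential privacy (DP), even against the PS.

Primal-dual methods address the first two difficulties together. Each client stores a variable that accumulates its disagreement with the global model and cancels the drift. FedPD [3], FedSplit [4] and SCAFFOLD [5] all work in this way. Li et al. [1] proposed to address the third difficulty by perturbing only the outgoing message. Their algorithm, FedSPD-DP, performs its local steps and its dual update without noise. The design is attractive because the noise returns to the clients only after it has been averaged over the whole network.

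The analysis in [1] bounds the sensitivity of one round and then composes over rounds. The one-round bound takes the stored variables to be equal on neighboring datasets. However, these variables are functions of the data, and conditioning on the transcript does not make them equal. The privacy of the design, and hence its tradeoff between communication, privacy and accuracy, has therefore remained unknown. This paper determines it.

### A. Related works

Several private primal-dual methods avoid the issue by adding noise before the state is updated. Examples are private versions of the alternating direction method of multipliers (ADMM) [6]–[9] and DP-SCAFFOLD [10]. Our lower bounds do not contradict their guarantees. Matrix mechanisms [11] allow a noise-free linear state, but they evaluate all gradients at public points. Stateless clients with an accelerated server attain the optimal private error [12], [13], and they serve as our benchmark. We know of no earlier tight privacy analysis for a client whose noise-free state feeds back into its own gradient evaluations.

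Our tools have the following sources.

- Bassily et al. [14] used monotonicity to show that two runs of subgradient descent separate at rate $\sqrt t$. That effect comes from explicit steps, whereas ours persists under exact local minimization.
- Attia and Koren [15] proved that Nesterov's method is unstable by planting curvature along its trajectory. Our construction develops this idea for arbitrary linear algorithms.
- Semidefinite programs (SDPs) built from monotonicity inequalities come from performance estimation [16], [17] and integral quadratic constraints [18].

**TABLE I.** Growth of the privacy parameter when only messages are perturbed.

| Algorithm | Noise-free state | Objective | Growth in $T$ |
|---|---|---|---|
| FedProx [2] | none | convex | $\sqrt T$ |
| ADMM, FedPD [3] | dual | $\beta$-smooth | $\sqrt{T\min\{T,1+\beta/\rho\}}$ |
| ADMM, FedPD [3] | dual | non-smooth | $T$ |
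| FedSPD-DP [1] | dual, local iterate | smooth plus regularizer | $T$ |
| FedSplit [4] | splitting variable | convex | $T^{3/2}$ |
| SCAFFOLD [5], step $1/\beta$, $Q\ge15$ | control variate | $\beta$-smooth | $e^{\Omega(T)}$ |

Here $\rho$ is the penalty parameter and $Q$ is the number of local steps. The first row is standard. The others follow from Theorems 1 and 3.

### B. Contributions

- We characterize the worst-case privacy of every linear client by an SDP, and show that data sampling at a fixed rate improves the parameter by at most a factor of two (Theorem 1).
- We prove a tradeoff between drift correction and privacy for all linear proximal clients, including those that use correlated noise (Theorem 2).
- We evaluate the SDP for the algorithms in Table I (Theorem 3). For ADMM we also give a finite-sample example in the plane, in which the privacy noise itself drives the leak (Theorem 4).
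- We determine the accuracy of ADMM with noise-free duals under optimal tuning and arbitrary post-processing (Theorem 5).

**Synopsis:** Section II gives the setting. Section III analyzes privacy and Section IV analyzes convergence. Section V concludes. The proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $P_K$ is the projection onto $K$, and $\operatorname{prox}_{f}(v)=\arg\min_x f(x)+\frac12\|x-v\|^2$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## II. Problem Statement and Preliminaries

### A. Federated Learning

Each of $N$ clients holds $m$ records. We identify a record with its loss $\ell_{ij}:\mathbb R^d\to\mathbb R$. The problem is

$$\min_x\ \frac1N\sum_{i=1}^N\big(f_i(x)+R_i(x)\big),\qquad f_i=\frac1m\sum_{j=1}^m\ell_{ij}.\tag{1}$$

**Assumption 1.** Every $\ell_{ij}$ is convex and $G$-Lipschitz. Every $f_i$ is $\beta$-smooth, where $\beta=\infty$ means that no smoothness is required. The regularizers $R_i$ are public, closed, proper and convex.

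We write $s=2G/m$ for the sensitivity of one gradient of $f_i$.

### B. Primal-dual Methods

All variables start at zero. With full gradients, round $t$ of FedSPD-DP starts from $x_i^{t,0}=x_i^{t-1,Q}$ and computes

$$x_i^{t,r}=\operatorname{prox}_{R_i/(\gamma_t+\rho)}\Big(\frac{\gamma_tx_i^{t,r-1}+\rho x_0^t+\lambda_i^{t-1}-\nabla f_i(x_i^{t,r-1})}{\gamma_t+\rho}\Big),\qquad x_i^t=\frac1Q\sum_{r=1}^Qx_i^{t,r},\tag{2a}$$

$$\lambda_i^t=\lambda_i^{t-1}+\rho(x_0^t-x_i^t),\qquad y_i^t=x_i^t-\lambda_i^t/\rho+\xi_i^t,\qquad x_0^{t+1}=\frac1N\sum_iy_i^t.\tag{2b}$$

The noises $\xi_i^t\sim\mathcal N(0,\sigma^2I)$ are independent, and only $y_i^t$ is sent.

By *ADMM* we mean the version with $R_i=0$ and exact local minimization, in which (2a) becomes $x_i^t=\operatorname{prox}_{f_i/\rho}(x_0^t+\lambda_i^{t-1}/\rho)$. Then

$$\lambda_i^t\in\partial f_i(x_i^t),\qquad x_i^t=x_0^t+\frac{\lambda_i^{t-1}-\lambda_i^t}{\rho},\qquad y_i^t=x_0^t+\frac{\lambda_i^{t-1}-2\lambda_i^t}{\rho}+\xi_i^t.\tag{3}$$

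### C. Differential Privacy

The adversary sees the transcript of all messages. Two datasets are neighbors if they differ in one record, which we assign to client 1.

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if its transcript laws $P,P'$ on any neighbors satisfy $P'(S)\le e^\epsilon P(S)+\delta$ for all events $S$. It is $\mu$-Gaussian DP ($\mu$-GDP) [19] if it is $(\epsilon,\delta_\mu(\epsilon))$-DP for all $\epsilon\ge0$, where

$$\delta_\mu(\epsilon)=\mathbb E\big(e^{\mu Z-\mu^2/2}-e^\epsilon\big)_+,\qquad Z\sim\mathcal N(0,1).$$

A $\mu$-GDP protocol has $\mathrm{KL}(P\|P')\le\mu^2/2$ [19].

## III. Privacy Analysis

### A. Linear Clients

**Definition 2.** A *linear client* makes $n$ oracle calls in $T$ rounds. Call $k$ is either an $f$-call, which returns $g_k\in\partial f_1(x_k)$, or an $R$-call, which returns $g_k\in\partial R_1(x_k)$. The call points and messages are

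$$x_k=w_k-\sum_{j\le k}A_{kj}g_j,\qquad y_t=w_t'+\sum_kC_{tk}g_k+\xi_t.\tag{4}$$

The scalars $A_{kj},C_{tk}$ are fixed, and $C_{tk}=0$ for calls after round $t$. The *public vectors* $w_k,w'_t$ are functions of the transcript of earlier rounds.

A call with $A_{kk}=0$ is a gradient evaluation, and one with $A_{kk}>0$ is a proximal step. Put $\beta_k=\beta$ for $f$-calls and $\beta_k=\infty$ for $R$-calls. We require $A_{kk}\ge0$ and $A_{kk}+1/\beta_k>0$, so that each call has a unique outcome.

Unrolling the recursions puts every algorithm in Table I in the form (4). Gaussian noise with any nonsingular covariance across rounds is also covered, since multiplying the messages by the inverse Cholesky factor changes only $C$ and the public vectors.

### B. Exact Privacy Loss

Consider the following program over vectors $u_k,e_k$:

$$\begin{aligned}\Lambda=\max\ &\sum_{t=1}^T\Big\|\sum_kC_{tk}u_k\Big\|^2\\ \text{s.t. }&\langle u_k-e_k,z_k\rangle\ge\beta_k^{-1}\|u_k-e_k\|^2,\qquad z_k=-\sum_{j\le k}A_{kj}u_j,\\ &\|e_k\|\le1\text{ at }f\text{-calls},\qquad e_k=0\text{ at }R\text{-calls}.\end{aligned}\tag{5}$$

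In units of $s$, the vectors $u_k$ and $z_k$ represent the changes in $g_k$ and $x_k$, and $e_k$ is the direct effect of the changed record. The program is an SDP in the Gram matrix of $(u,e)$. Projecting each $e_k$ onto the span of the $u_j$ preserves feasibility, so dimension $n$ suffices.

At an $f$-call with $\beta<\infty$, the constraint reads $\|u_k-e_k-\beta z_k/2\|\le\beta\|z_k\|/2$. Hence a suitable $e_k$ exists if and only if

$$\beta^{-1}(\|u_k\|^2-1)-\langle u_k,z_k\rangle\le\|z_k\|.\tag{6}$$

The same equivalence holds for $\beta=\infty$.

For lower bounds we need the honest protocol to keep moving on a linear loss.

**Assumption 2.** All clients are linear, and the public vectors are fixed linear combinations, with scalar coefficients, of earlier messages. When $d=1$, all losses equal $x\mapsto-x$, and there is no regularizer or noise, the $f$-calls of client 1 occur at distinct points, and so do its $R$-calls.

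**Theorem 1.** *Suppose that Assumption 1 holds, and let $\mu=s\sqrt\Lambda/\sigma$.*

*(a) The transcript is $\mu$-GDP for all $m$ and $d$, whatever the PS and the other clients do.*

*For (b) and (c), suppose also that Assumption 2 holds and $d\ge n+1$, and let $m\to\infty$ with $m\sigma$ fixed.*

*(b) If $\delta<\delta_\mu(\epsilon)$, then for all large $m$ there are neighboring datasets and a regularizer on which the honest protocol violates $(\epsilon,\delta)$-DP.*

*(c) Suppose that each $f$-call uses $\sum_j\pi_{kj}\ell_{1j}$ in place of $f_1$. The weights $\pi_{kj}\ge0$ are secret and independent of the data and the noise, with $\sum_j\pi_{kj}=1$, $\mathbb E\pi_{kj}=1/m$ and $\mathbb E(m\pi_{kj})^2$ bounded. If the honest protocol is $\mu'$-GDP for all large $m$, then $\mu'\ge\mu/2$.*

*For smaller $d$, (b) and (c) hold with $\Lambda$ replaced by the value of any feasible point in $\mathbb R^{d-1}$.*

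*Proof:* See Appendix A.

Thus (5) gives the whole $(\epsilon,\delta)$ curve, and in this limit a malicious PS learns no more in the worst case than an honest-but-curious one. Part (c) covers mini-batches that contain a fixed fraction of the data, drawn with or without replacement.

### C. Drift Correction Costs Privacy

Suppose that all calls are proximal steps on $f_1$. Define the *drift constant*

$$M=\max_k\frac1{A_{kk}}\sum_{j\le k}jA_{kj}\ \ge1.$$

**Theorem 2.** *If $\beta=\infty$ and every call is an $f$-call, then*

$$\Lambda\ge\frac1{4M}\sum_{l=1}^n\sum_{t=1}^T\Big(\sum_{k\ge l}C_{tk}\Big)^2.\tag{7}$$

*For every $M_0\in[1,T]$, ADMM with dual step $\rho/M_0$ has $M\le M_0$, and both sides of (7) are $\Theta\big(T^2/(\rho^2M_0)\big)$.*

*Proof:* See Appendix B.

**Remark 1** (Impact of drift correction). Consider a time-invariant client with one call per round, and put $b_t=\sum_{j\le t}A_{tj}$. This is the distance in round $t$ between the local models of two clients that use the same public vectors and whose linear losses differ by a unit slope. In other words, $b_t$ is the client drift. We have $M=\max_k(b_1+\dots+b_k)/b_1$.

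Let $\mu_{\rm lin}(t)$ be the GDP parameter of the first $t$ rounds for linear losses. Then (7) reads

$$\mu^2\ge\frac1{4M}\sum_{t=1}^T\mu_{\rm lin}(t)^2.$$

Suppose that the client stores finitely many vectors and its drift tends to zero. Then $b_t$ obeys a linear recurrence, so it decays geometrically and $M$ is bounded. Every such client therefore has

$$\mu=\Omega\big(\sqrt T\,\mu_{\rm lin}(\lceil T/2\rceil)\big).$$

FedProx escapes this conclusion because its drift persists, which gives $M=T$.

### D. Total Privacy Loss of Specific Algorithms

We also consider two related methods.

- FedSplit computes $x_i^t=\operatorname{prox}_{f_i/\rho}(2x_0^t-v_i^{t-1})$ and $v_i^t=v_i^{t-1}+2(x_i^t-x_0^t)$, and sends $v_i^t+\xi_i^t$.
- SCAFFOLD (option II of [5]) starts at $x_0^t$ and takes $Q$ steps $x\leftarrow x-\beta^{-1}(\nabla f_i(x)-v_i+v_0)$. It sets $v_i$ to the mean of these $Q$ gradients and sends the last iterate plus noise. The PS sets $v_0=\beta(x_0^t-x_0^{t+1})/Q$.

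In both methods, $x_0^{t+1}$ is the average of the messages.

**Theorem 3.**

*(a) For ADMM, let $h_t=\sum_{j=0}^{t-1}(1+2\rho/\beta)^{-j}$. Then*

$$2T\le\rho^2\Lambda-h_T-\sum_{t=1}^Th_t\le8T.$$

*In particular, for $\beta=\infty$,*

$$\mu=\big(1+O(1/T)\big)\frac{\sqrt2\,GT}{m\rho\sigma}.$$

*(b) For (2a)–(2b), suppose that $T\ge144$, $\gamma_t$ is nondecreasing, $\gamma_t/\sqrt t$ is nonincreasing, and $\beta/2\le\gamma_t\le\rho QT$. Then, for every $Q$,*

$$T^2/1152\le\rho^2\Lambda\le10T^2.$$

*(c) For FedSplit and every $\beta$, $\ \rho^2\Lambda=4\sum_{t=1}^Tt^2$.*

*(d) For SCAFFOLD with $Q\ge15$ and $T\ge2$, $\ \sqrt\Lambda\ge\frac1{4\beta}\big(\frac54-\frac7{2Q}\big)^{T-2}$.*

*All the lower bounds come from feasible points in $\mathbb R^2$. Under full participation, all four algorithms satisfy Assumption 2.*

*Proof:* See Appendix C.

**Remark 2** (Impact of local steps and partial participation). Part (b) allows constant $\gamma_t$ and the schedule $\gamma_t\propto\sqrt t$ of [1]. At fixed $\rho$ and $\sigma$, its bounds do not depend on $Q$. An inactive client freezes its state, so for constant parameters Theorem 3 holds with $T$ replaced by the number of active rounds. With participation probability $p$, the parameter $\mu$ in Theorem 1 therefore scales as $pT$ rather than $\sqrt{pT}$. Theorem 1(b) applies to every schedule that satisfies Assumption 2.

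**Remark 3** (The one-round bound in [1]). The bound $4G/(\rho+\gamma)$ of [1, Lemma 2] already fails for linear losses. Take $Q=1$, constant $\gamma$, no regularizer, and slopes that differ by $s$. The difference of the local iterates obeys

$$(\gamma+\rho)z_{t+1}-2\gamma z_t+\gamma z_{t-1}=0,$$

so it tends to zero. The difference of the messages then tends to $s/\rho$ in norm, which exceeds that bound when $\gamma\ge2m\rho$. Theorem 3 shows that recalibrating the noise to $s/\rho$ does not repair the argument.

### E. A Finite-Sample Lower Bound

Theorem 1(b) requires $m$ to be large compared with $T$. The next result does not.

**Theorem 4.** *There are absolute constants $c,T_0>0$ with the following property. Let $d,m\ge2$, $T\ge T_0$ and $\rho\sigma\le cG\sqrt{N/\ln T}$. Then there are neighboring datasets satisfying Assumption 1 with $\beta=\infty$ on which honest ADMM has*

$$\mathrm{KL}(P\|P')\ge c\min\Big\{\frac{G^2T^2}{m^2\rho^2\sigma^2},\ \frac{G^2T}{\rho^2\sigma^2},\ \frac{T^2}N\Big\}.\tag{8}$$

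*If instead $\rho\sigma\ge4G\sqrt N$, then $\mathrm{KL}(P\|P')\le18Ts^2/(\rho\sigma)^2$ for all neighbors.*

*Proof:* See Appendix D.

Up to constants, the first two terms in (8) are also upper bounds, by Theorem 3(a) and by $\|\lambda_i^t\|\le G$. The second term is the cost of replacing the client's entire dataset, and a single record reaches it after $m^2$ rounds. The last statement shows that the restriction on $\sigma$ is necessary up to the logarithm.

## IV. Convergence Analysis

Let $R_i=0$, $\beta=\infty$ and $F=\frac1N\sum_if_i$. Define

$$\nu=\frac{\sqrt d}{\mu m\sqrt N}.$$

Let $\mathcal E_T$ be the smallest worst-case value of $\mathbb EF(\hat x)-\min F$ for $T$ rounds of ADMM. The worst case is over datasets for which $F$ has a minimizer of norm at most $D$. The infimum is over all $\rho,\sigma$ that make the honest protocol $\mu$-GDP and over all estimators $\hat x$ computed from the transcript.

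**Theorem 5.** *Let $d,m,N\ge2$, $\nu\le1$ and $\mu\sqrt N\le\nu^{-2/3}$. For every $T$,*

$$c\Big(\frac1T+\min\Big\{1,\ \nu\sqrt T,\ \nu m,\ \sqrt{\tfrac d{T\ln2T}}\Big\}\Big)\le\frac{\mathcal E_T}{GD}\le7\min\Big\{1,\ \frac1T+\nu\sqrt T\Big\}.$$

*Proof:* See Appendix E.

**Remark 4** (Impact of DP). Fix $d,N,\mu$ and let $m$ grow, so that the hypotheses hold. The two bounds match whenever $T\sqrt{\ln2T}\le\sqrt d/\nu$. In this range the least error is $\Theta(GD\nu^{2/3})$. It is attained at $T\asymp\nu^{-2/3}$, and further rounds make it worse.

To reach error $O(GD\nu)$, the method needs $T\ln T=\Omega(d/\nu^2)$. By comparison, stateless clients with an accelerated PS reach that error in $1/\nu$ rounds, up to logarithmic factors [12], [13].

## V. Conclusion

We have characterized the privacy of linear clients that perturb their messages and keep their state free of noise. For proximal clients on non-smooth losses, the memory that cancels drift also accumulates the influence of a single record. For ADMM this turns square-root composition into linear growth and changes the attainable error from $\nu$ to $\nu^{2/3}$.

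These are worst-case results. In particular, the lower bound in Theorem 3(b) uses a regularizer built for the purpose. Sharp bounds for a fixed model, such as logistic regression with an $\ell_1$ penalty, remain open, as do sharp bounds for nonlinear state updates.

## Appendix A: Proof of Theorem 1

### A. Part (a)

Fix neighbors with local losses $f,f'$, and fix a transcript. The two executions of (4) then use the same public vectors. Denote their calls by $(x_k,g_k)$ and $(x_k',g_k')$.

At an $f$-call, $g_k'$ is an average of $m$ record subgradients at $x'_k$. Exchanging the subgradient of the changed record gives $\tilde g_k\in\partial f(x_k')$ with $\|g_k'-\tilde g_k\|\le s$. At an $R$-call, put $\tilde g_k=g_k'$. By cocoercivity, or monotonicity when $\beta_k=\infty$, the vectors

$$u_k=(g_k'-g_k)/s,\qquad e_k=(g_k'-\tilde g_k)/s$$

are feasible for (5). Hence the conditional means of $y_t$ differ by vectors $\Delta_t$ that are determined by earlier rounds and satisfy $\sum_t\|\Delta_t\|^2\le\sigma^2\mu^2$ on every transcript.

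The rest is fully adaptive Gaussian composition [20], which we prove for completeness. Append a dummy Gaussian message whose mean shift makes the last inequality an equality. Under $P$, the log-likelihood ratio is $Y-\mu^2/2$, where $Y=\sigma^{-2}\sum_t\langle\Delta_t,\xi_t\rangle$. Successive conditioning gives $\mathbb Ee^{aY-a^2\mu^2/2}=1$ for all real $a$, so $Y\sim\mathcal N(0,\mu^2)$. Therefore

$$\sup_S\big(P'(S)-e^\epsilon P(S)\big)=\delta_\mu(\epsilon).$$

Removing the dummy message cannot increase this supremum. ∎

### B. Part (b)

*Step 1: Representing a feasible point by Hessians.* Take a feasible point in $\mathbb R^{d-1}$. Put $q_k=u_k-e_k$, $\alpha_k=A_{kk}+1/\beta_k$ and

$$p_k=z_k+A_{kk}q_k=-\sum_{j<k}A_{kj}u_j-A_{kk}e_k.$$

The constraint says that $\langle q_k,p_k\rangle\ge\alpha_k\|q_k\|^2$. Let $K_k=q_kq_k^\top/\langle q_k,p_k\rangle$, or $K_k=0$ if $q_k=0$. Then $0\preceq K_k\preceq\alpha_k^{-1}I$ and $u_k=e_k+K_kp_k$. This recursion determines $u$ continuously from $(K,e)$. It also shows that the feasible set is bounded, so the maximum in (5) is attained.

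Multiply every $K_k$ and $e_k$ by $1-\eta$, recompute $u$, and keep the same names. For small $\eta>0$, the objective changes arbitrarily little. With $H_k=K_k(I-A_{kk}K_k)^{-1}$, we now have

$$u_k=H_kz_k+e_k,\qquad H_k\succeq0,\qquad\|H_k\|<\beta_k,\qquad\|e_k\|\le1-\eta.\tag{9}$$

*Step 2: Convex functions with these Hessians.* Write $x=(\tau,z)\in\mathbb R\times\mathbb R^{d-1}$. The coordinate $\tau$ will identify the current call. Let $\tau_k$ be the call points in Assumption 2, rescaled for the loss $-\eta G\tau/2$. Let $\theta>0$ be smaller than every gap between points of the same call type.

Let $I$ be the set $I_f$ of $f$-calls or the set $I_R$ of $R$-calls. For $\kappa>0$, matrices $S_k\succeq0$ and vectors $a_k$, define

$$\Psi_I[S,a](\tau,z)=\max_{k\in I}\Big\{\kappa\big(\tau_k\tau-\tfrac12\tau_k^2\big)+\psi_k(z)+\langle a_k,z\rangle\Big\},$$

where $\psi_k(z)=\min_{z'}\{\frac12z'^\top S_kz'+\kappa\|z-z'\|\}$. The function $\psi_k$ is convex and $\kappa$-Lipschitz, and it equals $\frac12z^\top S_kz$ near zero. Thus $\Psi_I[S,a]$ is convex with Lipschitz constant $\max_k\|a_k\|+O(\kappa)$.

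If $|\tau-\tau_k|\le\theta/4$ and $z=0$, the $k$th term exceeds all others by at least $\kappa\theta^2/4$. It therefore remains the maximum for small $z$. Set

$$\phi=-\tfrac{\eta G}2\tau+\Psi_{I_f}[H,0],\qquad r_\pm=\Psi_{I_f}[0,\pm Ge],\qquad R_1=\Psi_{I_R}[H,0],$$

with $R_1=0$ if there are no $R$-calls.

When $\beta<\infty$, we smooth $\phi$ and $r_\pm$. The Moreau envelope $\min_p\{\Psi(p)+\frac B2\|x-p\|^2\}$ is convex and $B$-smooth, and its Lipschitz constant is no larger than that of $\Psi$. Its gradient at $p+\nabla\Psi(p)/B$ is $\nabla\Psi(p)$. Choose $B$ with $\max_{k\in I_f}\|H_k\|<B<\beta$. In $\phi$, use the envelope of $\Psi_{I_f}[S,0]$ with $S_k=H_k(I-H_k/B)^{-1}$. Replace $r_\pm$ by their envelopes with a large parameter $B'$.

Choose $\kappa$ small and then $B'$ large. There is $\varrho>0$ such that, on $V_k=\{|\tau-\tau_k|<\theta/8,\ \|z\|<\varrho\}$,

$$\begin{aligned}&\nabla\phi=(\kappa\tau_k-\eta G/2,\ H_kz),\qquad\nabla r_\pm=(\kappa\tau_k,\ \pm Ge_k)&&(k\in I_f),\\&\nabla R_1=(\kappa\tau_k,\ H_kz)&&(k\in I_R).\end{aligned}\tag{10}$$

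Give client 1 the record $\phi+r_\pm$ and $m-1$ copies of $\phi$. Give all other clients the loss $-\eta G\tau/2$ and no regularizer. For small $\kappa$, every record is $G$-Lipschitz. Moreover, $f_1=\phi+r_\pm/m$ is $\beta$-smooth for large $m$. None of $\phi,r_\pm,R_1,V_k$ depends on $m$.

*Step 3: Passing to the limit.* Define the *affine protocol* by answering call $k$ with the formulas (10) at every point. Without noise and without the terms $r_\pm/m$, its call points are $(\tau_k+O(\kappa),0)$, which lie in $V_k$ for small $\kappa$. The noise and the terms $r_\pm/m$ are both of order $1/m$.

Hence, with probability $1-o(1)$, every call point of the affine protocol lies in its set $V_k$. On that event the affine protocol coincides with the real one, because each call has a unique outcome. Their transcripts are thus $o(1)$ apart in total variation, on both datasets.

In the affine protocol the two datasets have the same Hessians. By (9) and (10), the conditional means of $y_t$ differ by the constant vector $s\big(0,\sum_kC_{tk}u_k\big)$. The computation in part (a) shows that its privacy curve is exactly $\delta_{\mu_\eta}$, where

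$$\mu_\eta^2=\frac{s^2}{\sigma^2}\sum_t\Big\|\sum_kC_{tk}u_k\Big\|^2.$$

If the initial feasible point is optimal, then $\mu_\eta\to\mu$ as $\eta\to0$. Continuity of $\delta_\mu(\epsilon)$ in $\mu$ completes the proof. ∎

### C. Part (c)

Compare $m$ copies of $\phi$ with the dataset whose last record is $\phi+r_+$. Call $k$ now sees $\phi$ or $\phi+\pi_{km}r_+$. The variables $m\pi_{km}$ are bounded in $L^2$, so the approximation in Step 3 still holds.

Subtract from each $y_t$ its conditional mean in the affine protocol on the first dataset, and divide by $\sigma$. Call the resulting function of the transcript $Z$. In the affine protocol, $Z$ is standard Gaussian on the first dataset. On the second, it is a standard Gaussian plus an independent, fixed linear function of $(m\pi_{km})_k$. Since $\mathbb E\pi_{km}=1/m$ and $G/m=s/2$, its mean has norm at least $\mu_\eta/2$.

Pass to a weakly convergent subsequence. The $L^2$ bound preserves the mean. Every law $L$ satisfies $\mathrm{KL}(L\|\mathcal N(0,I))\ge\frac12\|\mathbb E_LZ\|^2$, by the variational formula with linear test functions. Data processing and lower semicontinuity of KL give $\mu'\ge\mu_\eta/2$. Let $\eta\to0$. ∎

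## Appendix B: Proof of Theorem 2

Choose $p_k\in\{\pm\frac12\}$ successively, with the sign of $\sum_{j<k}A_{kj}p_j$. Then $|(Ap)_k|\ge A_{kk}/2$. For orthonormal vectors $v_0,\dots,v_n$, put

$$u_k=p_kv_0+\frac{v_1+\dots+v_k}{2\sqrt M}.$$

Then

$$-\langle u_k,z_k\rangle=p_k(Ap)_k+\frac1{4M}\sum_{j\le k}jA_{kj}\le\frac{|(Ap)_k|}2+\frac{A_{kk}}4\le|(Ap)_k|\le\|z_k\|.$$

So (6) holds. The components along $v_1,\dots,v_n$ contribute the right side of (7) to the objective.

Now take ADMM with dual step $\rho/M_0$, and let $\lambda_t$ be the change in the dual variable, in units of $s$. Then

$$u_t=\lambda_{t-1}-\rho z_t,\qquad\lambda_t=\lambda_{t-1}-\rho z_t/M_0,$$

and the message changes by $z_t-\lambda_t/\rho$.

For the scalar input $u_t=t$, the numbers $d_t=-\rho z_t$ satisfy $d_1=1$ and $d_{t+1}=1+(1-1/M_0)d_t$. Hence $M=\max_td_t\le M_0$. For the input $u_t=1$, every message changes by at least $1/\rho$ in absolute value. The right side of (7) is therefore at least $T^2/(8\rho^2M_0)$.

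Conversely, put $r_t=\rho\|z_t\|$. By (6),

$$\|\lambda_t\|^2-\|\lambda_{t-1}\|^2\le(2r_t-r_t^2)/M_0.$$

Thus $\|\lambda_t\|^2\le t/M_0$. Also $\sum_tr_t^2\le2\sum_tr_t$, so $\sum_tr_t^2\le4T$ by Cauchy–Schwarz. It follows that $\rho^2\Lambda\le8T+T(T+1)/M_0$. ∎

## Appendix C: Proof of Theorem 3

Until the last subsection, the symbols for states denote their changes, in units of $s$.

### A. ADMM

By (3), $z_t=(u_{t-1}-u_t)/\rho$ with $u_0=0$. Put $r_t=\|u_t-u_{t-1}\|$. Constraint (6) becomes

$$(1+2\rho/\beta)(\|u_t\|^2-1)+(r_t-1)^2\le\|u_{t-1}\|^2.\tag{11}$$

The objective, multiplied by $\rho^2$, is

$$\sum_t\|2u_t-u_{t-1}\|^2=\sum_t\|u_t\|^2+\|u_T\|^2+2\sum_tr_t^2.\tag{12}$$

Induction in (11) gives $\|u_t\|^2\le h_t$. A feasible point of (5) is also feasible for $\beta=\infty$. Summing (11) for that case gives $\sum_tr_t^2\le2\sum_tr_t$, and so $\sum_tr_t^2\le4T$. This proves the upper bound.

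For the lower bound, note that $0\le\sqrt{h_t}-\sqrt{h_{t-1}}\le1\le\sqrt{h_t}$. We can therefore choose $u_t\in\mathbb R^2$ successively with $\|u_t\|^2=h_t$ and $r_t=1$. Then (11) holds with equality, and (12) gives the claim.

### B. FedSPD-DP

Index the local steps by $k=1,\dots,TQ$, and let $z_k$ be the change in the $k$th iterate, with $z_0=0$. For a step in round $t$,

$$\gamma_t(z_k-z_{k-1})+\rho z_k-\lambda_{t-1}+q_k+e_k+\zeta_k=0.\tag{13}$$

Here $q_k+e_k$ and $\zeta_k$ are the changes in the answers to the $f$-call and the $R$-call. The constraints are

$$\langle q_k,z_{k-1}\rangle\ge\|q_k\|^2/\beta,\qquad\|e_k\|\le1,\qquad\langle\zeta_k,z_k\rangle\ge0.$$

Let $\bar z_t$ be the average of $z_k$ over round $t$. Then $\lambda_t=\lambda_{t-1}-\rho\bar z_t$, and the message changes by $\bar z_t-\lambda_t/\rho=(\lambda_{t-1}-2\lambda_t)/\rho$.

*Upper bound.* Young's inequality gives $\langle q_k,z_k\rangle\ge-\frac\beta4\|z_k-z_{k-1}\|^2$. Take the inner product of (13) with $z_k$ and use $\gamma_t\ge\beta/2$:

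$$\frac{\gamma_t}2\big(\|z_k\|^2-\|z_{k-1}\|^2\big)+\frac\rho2\|z_k\|^2-\langle\lambda_{t-1},z_k\rangle\le\|z_k\|-\frac\rho2\|z_k\|^2\le\frac1{2\rho}.$$

Average over the round and apply Jensen's inequality. The quantity $E_t=\|\lambda_t\|^2+\rho\gamma_t\|z_{tQ}\|^2/Q$ then satisfies $E_1\le1$ and $E_t\le(\gamma_t/\gamma_{t-1})E_{t-1}+1$. Hence

$$E_t\le\sum_{l\le t}\sqrt{t/l}\le2t,\qquad\rho^2\Lambda\le\sum_t18t\le10T^2.$$

*Lower bound.* Choose $q_k=0$ and $e_k=-z_k/\|z_k\|$, and define $\zeta_k$ by (13). A sequence of nonzero vectors $z_k$ is then feasible if

$$\gamma_t\langle z_k-z_{k-1},z_k\rangle+\rho\|z_k\|^2-\langle\lambda_{t-1},z_k\rangle\le\|z_k\|.\tag{14}$$

Identify $\mathbb R^2$ with $\mathbb C$. Take $\omega$ with $|\omega|=1$ and $|\omega-1|=1/(Q\sqrt T)$. Put $a=1/(6\rho)$ and $z_k=ak\omega^k/(TQ)$, so that $|z_k|\le a$. The partial sums are

$$S_k=\sum_{j\le k}z_j=\frac\omega{\omega-1}z_k-\frac{a\omega(\omega^k-1)}{TQ(\omega-1)^2}.\tag{15}$$

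The last term has modulus at most $2aQ$, and $\operatorname{Re}\frac\omega{\omega-1}=\frac12$. Also, $\lambda_{t-1}=-\rho S_{(t-1)Q}/Q$ and $|S_k-S_{(t-1)Q}|\le aQ$. Therefore

$$-\langle\lambda_{t-1},z_k\rangle\le\tfrac72\rho a|z_k|.$$

Since $\gamma_t\le\rho QT$,

$$\gamma_t\langle z_k-z_{k-1},z_k\rangle\le\gamma_t\Big(\frac a{TQ}+\frac{a|\omega-1|^2}2\Big)|z_k|\le\tfrac32\rho a|z_k|.$$

The left side of (14) is thus at most $6\rho a|z_k|=|z_k|$, as required.

By (15), $|\lambda_t|\ge\rho a(t/\sqrt T-2)$. For $t\ge T/2$ and $T\ge144$, the message changes by at least $a(t/\sqrt T-3)\ge a\sqrt T/4$. Summing gives $\rho^2\Lambda\ge T^2/1152$.

### C. FedSplit

Here $z_t=(v_t-v_{t-1})/2$ and $u_t=-\rho(v_t+v_{t-1})/2$. Constraint (6) for $\beta=\infty$ gives

$$\|v_t\|^2-\|v_{t-1}\|^2\le\frac2\rho\|v_t-v_{t-1}\|\le\frac2\rho\big(\|v_t\|+\|v_{t-1}\|\big).$$

Hence $\|v_t\|\le2t/\rho$. The scalar sequence $v_t=(-1)^t2t/\rho$ attains this bound. It has $|u_t|=1$, so it is feasible for every $\beta$ with $e_t=u_t$.

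### D. SCAFFOLD

In round 1, let every $u_k=e_k$ be the same unit vector. The change $v$ in the control variate then has norm one.

In later rounds take $e_k=0$ and $u_k=\beta(I-\Pi_k)z_k$, where $\Pi_k$ is an orthogonal projection in the plane. This choice is feasible. Within a round, $z$ starts at zero and evolves by $z\leftarrow\Pi_kz+v/\beta$.

Use the identity for the first $Q-4$ steps. Then project onto the lines at angles $45^\circ,90^\circ,135^\circ,180^\circ$ to $v$. The message changes by

$$z=\frac1\beta\Big(-\frac{Q-4}4+0+\frac12+1+1\Big)v=\frac1\beta\Big(\frac72-\frac Q4\Big)v.$$

The new change in the control variate is $v-\beta z/Q=\big(\frac54-\frac7{2Q}\big)v$. The message of round $T$ alone gives the claimed bound.

### E. Verification of Assumption 2

With identical losses $-x$ and no noise, the call points are $t/\rho$ for ADMM, $(2t-1)/\rho$ for FedSplit, and $0,1/\beta,2/\beta,\dots$ for SCAFFOLD.

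For (2a)–(2b), we have $x_0^t+\lambda_i^{t-1}/\rho=x_i^{t-1}$. Each local step therefore moves strictly toward the target $x_i^{t-1}+1/\rho$ without reaching it. By induction, both the iterates and the targets are strictly increasing. ∎

## Appendix D: Proof of Theorem 4

Dividing the losses by $\rho$, we may take $\rho=1$. Put $\bar\xi_t=\frac1N\sum_i\xi_i^t$ and $\bar\sigma=\sigma/\sqrt N$. Draw the transcript from $P$, and feed its broadcasts to both versions of client 1. Let $\Delta_t$ be the difference of their dual variables. By (3) and the chain rule,

$$\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\mathbb E\sum_t\|2\Delta_t-\Delta_{t-1}\|^2\ge\frac1{2\sigma^2}\mathbb E\sum_t\|\Delta_t\|^2,\tag{16}$$

where the inequality uses (12).

*Step 1: The instance.* The idea is that widening a thin wedge slightly is equivalent to translating it by a long distance. All losses depend on two coordinates only. Set

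$$L=\min\Big\{\frac G8,\frac{\bar\sigma\sqrt T}{20}\Big\},\qquad b=\min\Big\{\frac{G\sqrt T}m,\frac L8\Big\},\qquad W=\Big\{u:|u_2|\le\frac{L-u_1}{\sqrt T}\Big\}.$$

Let $K=W\cap\{|u_1|\le L\}$ and define

$$f(x)=\max_{u\in K}\langle u,x\rangle+\psi(x),$$

where $\psi$ is the $L$-Lipschitz Huber function that equals $\frac12\|x\|^2$ for $\|x\|\le L$.

On the first dataset, every client has $m-1$ copies of $\frac m{m-1}f$ and one zero record. On the second, the zero record of client 1 becomes $mb|x_2|/\sqrt T$. All records are $G$-Lipschitz, because $f$ is $3L$-Lipschitz. The change replaces $K$ by

$$K'=\big(W+(b,0)\big)\cap\{|u_1|\le L\}.$$

For $\|v\|<L$, we have $\|P_Wv\|<L$ and hence $P_Kv=P_Wv$. The optimality condition gives $\operatorname{prox}_f(v)=(v-P_Wv)/2$. Thus, on input $v=x_0^t+\lambda^{t-1}$, the new dual variable is

$$U(v)=(v+P_Wv)/2.$$

For the modified client it is $(b,0)+U(v-(b,0))$, again for $\|v\|<L$.

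*Step 2: The dynamics.* Under $P$, all clients have the same state. By (2b), their inputs satisfy $v_1=0$ and $v_{t+1}=\operatorname{prox}_f(v_t)+\bar\xi_t$. On the event $\mathcal B=\{\max_t\|\bar\xi_t\|\le L/4\}$, we have $\|v_t\|\le L/2$ and

$$v_{t+1}=(v_t-P_Wv_t)/2+\bar\xi_t.\tag{17}$$

From now on, define $v_t$ by (17) on the whole probability space.

Put $q_t=\Delta_t-(b,0)$, so that $\|q_0\|=b$. On $\mathcal B$, induction gives

$$q_t=U(v_t+q_{t-1})-U(v_t),\qquad\|q_t\|\le\|q_{t-1}\|\le b.\tag{18}$$

Indeed, $U$ is nonexpansive, and the input of the modified client has norm at most $L/2+2b<L$.

Both projections in (18) have norm below $L$, so their second coordinates are at most $2L/\sqrt T\le\bar\sigma/10$ in absolute value. Another induction gives $|q_{t,2}|\le\bar\sigma/5$.

*Step 3: Each crossing of the wedge contracts $q$.* The outward unit normals of $W$ are $n_\pm=(1,\pm\sqrt T)/\sqrt{T+1}$. Suppose that $\mathcal B$ holds and $\pm v_{t,2}\ge\bar\sigma/2$. Then both points in (18) project onto the edge with normal $n_\pm$, away from the apex. Consequently,

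$$q_t=\big(I-\tfrac12n_\pm n_\pm^\top\big)q_{t-1}.$$

Call $t$ a *crossing* if $v_{t,2}\ge\bar\sigma/2$ and $v_{t+1,2}\le-\bar\sigma/2$. At a crossing, let $p=\langle n_+,q_{t-1}\rangle$ and $p'=\langle n_-,q_t\rangle$. The two steps reduce $\|q\|^2$ by $\frac34(p^2+p'^2)$. Moreover,

$$\frac{2\|q_{t-1}\|^2}{T+1}\le p^2+\langle n_-,q_{t-1}\rangle^2\le p^2+\big(|p'|+|p|/2\big)^2\le2(p^2+p'^2).$$

Each crossing therefore multiplies $\|q\|^2$ by at most $1-\frac3{4(T+1)}$.

*Step 4: The noise produces many crossings.* Put $x_t=(v_t-P_Wv_t)/2$, so that $\|x_t\|\le\|v_t\|/2$. By (17), $\mathbb E\|x_t\|^2\le\frac23\bar\sigma^2$. For $t\ge2$, a crossing occurs whenever

$$\|x_{t-1}\|\le\bar\sigma,\qquad\|\bar\xi_{t-1}-(0,2\bar\sigma)\|\le\bar\sigma/2,\qquad\bar\xi_{t,2}\le-3\bar\sigma.$$

These events are independent, and the first has probability at least $1/3$. Their intersection thus has probability at least an absolute constant $p_0>0$.

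It follows that, with probability at least $p_0/2$, at least a fraction $p_0/2$ of the even times $t\le T/2$ are crossings. For suitable $c$ and $T_0$, the hypotheses also give

$$\Pr(\mathcal B^c)\le Te^{-L^2/(32\bar\sigma^2)}\le p_0/4.$$

So, with probability at least $p_0/4$, we have $\|q_t\|\le(1-c)b$ for all $t\ge T/2+1$, and hence $\|\Delta_t\|\ge cb$. By (16), $\mathrm{KL}(P\|P')\ge cTb^2/\sigma^2$. Substituting the value of $b$ proves (8).

*Step 5: Large noise.* For arbitrary neighbors, let $U=I-\operatorname{prox}_f$ and $U'=I-\operatorname{prox}_{f'}$. The map $U$ is firmly nonexpansive and bounded by $G$. Also, $\|U'(v)-U(v)\|\le s$ for all $v$, by (6) applied to a single call.

The input $v_t$ contains the noise $\bar\xi_{t-1}$, which is independent of $\Delta_{t-1}$ and of the rest of $v_t$. Smoothing $U$ by this noise gives a $(G/\bar\sigma)$-Lipschitz map. Taking expectation over $\bar\xi_{t-1}$,

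$$\mathbb E\|U(v_t+\Delta_{t-1})-U(v_t)\|^2\le\mathbb E\big\langle U(v_t+\Delta_{t-1})-U(v_t),\Delta_{t-1}\big\rangle\le\frac G{\bar\sigma}\|\Delta_{t-1}\|^2.$$

If $\bar\sigma\ge4G$, then $\|\Delta_t\|_{L^2}\le s+\frac12\|\Delta_{t-1}\|_{L^2}\le2s$. The equality in (16) gives the last claim. ∎

## Appendix E: Proof of Theorem 5

Let bars denote averages over clients, and keep $\bar\sigma=\sigma/\sqrt N$. Put

$$v_t=x_0^t+\bar\lambda^{t-1}/\rho,\qquad u_i^t=(\lambda_i^t-\bar\lambda^t)/\rho.$$

The proximal input of client $i$ is $v_t+u_i^{t-1}$. By (2b),

$$v_{t+1}=\bar x^t+\bar\xi_t,\qquad\bar\lambda^t=\rho(v_t-\bar x^t),\qquad u_i^t=u_i^{t-1}-(x_i^t-\bar x^t).\tag{19}$$

### A. Upper Bound

Let $x^\star$ be a minimizer of norm at most $D$. Convexity, (3) and (19) give

$$\begin{aligned}\frac1N\sum_i\big(f_i(x_i^t)-f_i(x^\star)\big)&\le\rho\langle v_t-\bar x^t,\bar x^t-x^\star\rangle+\frac\rho N\sum_i\langle u_i^t,u_i^{t-1}-u_i^t\rangle\\&\le\frac\rho2\big(\|v_t-x^\star\|^2-\|\bar x^t-x^\star\|^2\big)+\frac\rho{2N}\sum_i\big(\|u_i^{t-1}\|^2-\|u_i^t\|^2\big).\end{aligned}$$

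Moreover, $\mathbb E\|v_{t+1}-x^\star\|^2=\mathbb E\|\bar x^t-x^\star\|^2+d\bar\sigma^2$.

The estimator $\hat x=\frac1T\sum_{t=1}^Tx_0^t$ differs from $\frac1T\sum_tx_i^t$ by $\lambda_i^T/(\rho T)$, whose norm is at most $G/(\rho T)$. Summing over $t$ therefore yields

$$\mathbb EF(\hat x)-\min F\le\frac{\rho D^2}{2T}+\frac{G^2}{\rho T}+\frac{\rho d\bar\sigma^2}2.$$

By Theorems 1(a) and 3(a), the choice $\sigma=\sqrt{10}\,sT/(\rho\mu)$ is $\mu$-GDP. Optimizing $\rho$ gives error at most $GD\sqrt{2/T^2+40\nu^2T}$. The estimator $\hat x=0$ has error at most $GD$.

### B. Lower Bound

*Step 1: Error due to the noise.* Let $a=\min\{G,\frac16\rho\bar\sigma\sqrt{d/T}\}$. Give every record the loss $a\|x-\theta\|_1/\sqrt d$, where $\theta$ is uniform on $\{\pm D/\sqrt d\}^d$.

The coordinates evolve separately. By (3), flipping $\theta_j$ changes the conditional mean of each message by at most $6a/(\rho\sqrt d)$. The two transcript laws therefore have KL divergence at most $1/2$, and total variation distance at most $1/2$. Hence every estimator has $\mathbb E|\hat x_j-\theta_j|\ge D/(2\sqrt d)$. Its expected error is at least

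$$\frac D2\min\Big\{G,\ \frac{\rho\bar\sigma}6\sqrt{\frac dT}\Big\}.\tag{20}$$

*Step 2: Error due to the number of rounds.* We show that the error is at least $cGD/T$. If $\rho\bar\sigma>G/(64\sqrt T)$, this follows from (20).

Otherwise, use losses that depend on one coordinate. By Kolmogorov's inequality, with probability at least $3/4$ all partial sums of $\bar\xi_t$ in this coordinate have absolute value at most $G/(32\rho)$. In each of the following cases, we give two instances with identical transcripts on this event.

- Suppose that $\rho\ge G/D$. Give all clients the loss $\frac G{4T}|x-\theta|$, with $\theta=D/2$ or $\theta=D$. By (19), all local iterates are at most $\frac G{4\rho}+\frac G{32\rho}<D/2$. The transcripts therefore agree. At every point, the two errors sum to at least $GD/(8T)$.
- Suppose that $\rho<G/D$, and put $D'=D/(32T)$. Give $\lfloor N/2\rfloor$ clients the loss $a_+|x-D'|$ and the others $a_-|x+D'|$. Take $(a_+,a_-)=(G,G/4)$ or $(G/4,G)$. If all earlier local iterates were at their kinks, then (19) places the next proximal input within $2TD'+G/(16\rho)<G/(4\rho)$ of the kink. By induction every local iterate is at its kink, and the transcripts agree. The two errors are at least $\frac G6|x\mp D'|$, so they sum to at least $GD'/3$.

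In either case, every estimator has expected error at least $cGD/T$ on one of the two instances.

*Step 3: Noise required for privacy.* Suppose that $T\ge T_0$ and that $T/(\mu\sqrt N)$ exceeds a sufficiently large absolute constant. If the noise condition of Theorem 4 holds, then $\mu$-GDP forces one of the first two terms in (8) to be $O(\mu^2)$. Whether or not that condition holds, we obtain

$$\rho\sigma\ge cG\min\Big\{\frac T{m\mu},\ \frac{\sqrt T}\mu,\ \sqrt{\frac N{\ln T}}\Big\}.$$

Substitution in (20), together with Step 2, gives the claimed bound.

For the remaining values of $T$, the hypotheses imply $T=O(\nu^{-2/3})$. Then $\nu\sqrt T=O(1/T)$, and Step 2 suffices. ∎

## References

[1] Y. Li, S. Wang, T.-H. Chang, and C.-Y. Chi, "Federated stochastic primal-dual learning with differential privacy," arXiv:2204.12284, 2022.

[2] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," in *Proc. MLSys*, 2020.

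[3] X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu, "FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data," arXiv:2005.11418, 2020.

[4] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[5] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[6] Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong, "DP-ADMM: ADMM-based distributed learning with differential privacy," *IEEE Trans. Inf. Forensics Security*, 2020.

[7] X. Zhang, M. M. Khalili, and M. Liu, "Improving the privacy and accuracy of ADMM-based distributed algorithms," in *Proc. ICML*, 2018.

[8] E. Cyffers, A. Bellet, and D. Basu, "From noisy fixed-point iterations to private ADMM for centralized and federated learning," in *Proc. ICML*, 2023.

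[9] T.-H. H. Chan, H. Xie, and M. Zhao, "Privacy amplification by iteration for ADMM with (strongly) convex objective functions," arXiv:2312.08685, 2023.

[10] M. Noble, A. Bellet, and A. Dieuleveut, "Differentially private federated learning on heterogeneous data," in *Proc. AISTATS*, 2022.

[11] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta, "Improved differential privacy for SGD via optimal private linear operators on adaptive streams," in *Proc. NeurIPS*, 2022.

[12] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *Proc. ICLR*, 2023.

[13] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," in *Proc. ICML*, 2024.

[14] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," in *Proc. NeurIPS*, 2020.

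[15] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," in *Proc. NeurIPS*, 2021.

[16] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, 2014.

[17] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: Tight contraction factors and optimal parameter selection," *SIAM J. Optim.*, 2020.

[18] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[19] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[20] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520, 2022.
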